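# A Short Proof of the Strong Convergence Bound for Deep Stochastic Mechanics

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlova, Ustimenko, Jiang, Lu and Willett state that the training loss of Deep Stochastic Mechanics bounds the mean-square distance between the learned diffusion and Nelson's diffusion. We give a short proof of a corrected form of this bound. It applies Grönwall's inequality to a relative energy plus a relative entropy, and it uses no time reversal. The statement as printed is false in two respects, which we show by counterexamples. Its constant must depend on the true velocities, and learned velocities that are not gradients require one more term in the loss. With these two changes, we prove the bound under the original regularity assumptions, with the supremum over time inside the expectation and with an explicit constant that does not involve the dimension.

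## 1 Introduction

Deep Stochastic Mechanics (DSM) [1] simulates a quantum system by learning the drift of a diffusion whose marginals are the quantum densities. Its loss is a PDE residual averaged over the trajectories that the model itself generates. The main theorem of [1], the Strong Convergence Bound (Theorem 4.2, stated precisely as Theorem F.13), says that this loss controls the error of the trajectories.

The difficulty is that the loss is averaged against the law of the learned process. The natural energy estimate for the velocities is weighted by the true quantum density instead. We show that the terms caused by this mismatch form a perfect square together with the rate of change of the relative entropy of the two laws.

### 1.1 Problem Formulation

Fix $T>0$ and a scalar mass $m>0$, and put $\kappa=\hbar/(2m)$. Let $\psi=\sqrt\rho\,e^{iS}$ be a normalized, nowhere vanishing classical solution of

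$$i\hbar\,\partial_t\psi=-\frac{\hbar^2}{2m}\Delta\psi+V\psi\qquad\text{on }\mathbb R^d\times[0,T],$$

with $V$ smooth. The osmotic and current velocities are $u=\kappa\nabla\log\rho$ and $v=2\kappa\nabla S$. Given approximations $\tilde u,\tilde v$, set $b=v+u$ and $\tilde b=\tilde v+\tilde u$. We want to compare the solutions of

$$dX=\tilde b(X,t)\,dt+\sqrt{2\kappa}\,dW,\qquad dY=b(Y,t)\,dt+\sqrt{2\kappa}\,dW,\qquad X(0)=Y(0)\sim\rho_0. \tag{1}$$

As in [1, Appendix F], both equations use the same Wiener process, which is independent of the initial point. The process $Y$ is Nelson's diffusion, and $Y(t)$ has density $\rho(\cdot,t)$ [2]. Appendix A lists our notation.

## 2 Related Work

The only earlier argument for this bound that we know is that of [1]. It passes through twelve auxiliary statements on forward and backward generators, an adjoint process and the score of $X$. We use none of them. Wang [3] proves exactness at zero loss for a related method on Bohmian trajectories, in which the learned score is a gradient by construction.

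Our energy comes from quantum hydrodynamics. Benzoni-Gavage, Danchin and Descombes [4] combine the two velocities into one complex field and derive weighted energy estimates. Giesselmann, Lattanzio and Tzavaras [5] and Bresch, Gisclon and Lacroix-Violet [6] prove stability by relative energy. The functional of [6] is the closest to ours. There the osmotic velocity is exactly proportional to the score of the weight, which is not the case for a learned field.

The entropy calculation for two Fokker–Planck equations is also known; see Bogachev, Röckner and Shaposhnikov [7]. Shen et al. [8], Shen and Wang [9] and Boffi and Vanden-Eijnden [10] use such calculations to justify neural Fokker–Planck solvers. Bresch, Jabin and Wang [11] add an entropy to a modulated energy to cancel bad terms in mean-field limits. Our contribution is to combine these ingredients for the DSM loss.

## 3 Contributions

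- We prove the Strong Convergence Bound with the original four-term loss whenever $\tilde u,\tilde v$ are gradients, which is automatic for $d=1$. For arbitrary fields we prove it with one additional term. The constant depends only on $T$, the loss weights and the Lipschitz constants of $u,v,\tilde u,\tilde v$. This is the dependence described in Section 4.3 of [1].
- The proof consists of two pointwise calculations, a cutoff and Grönwall's inequality. It assumes no moments of $\rho_0$ and no bounds on second derivatives.
- We do not prove Theorem F.13 of [1] verbatim, because it is false. Proposition 5.1 shows that the four-term loss does not suffice for arbitrary fields. Proposition 5.2 shows that the printed constant fails even for $d=1$.

## 4 Deep Stochastic Mechanics

We keep the regularity hypotheses of [1, Appendix F].

**Assumption.** The fields $u,v,\tilde u,\tilde v$ belong to $C^{2,1}(\mathbb R^d\times[0,T];\mathbb R^d)$, and

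$$\Lambda:=\|\nabla u\|_\infty+\|\nabla v\|_\infty+\|\nabla\tilde u\|_\infty+\|\nabla\tilde v\|_\infty<\infty .$$

Put $U=v-iu=-2i\kappa\nabla\log\psi$ and $\tilde U=\tilde v-i\tilde u$. Dividing the Schrödinger equation by $\psi$ and taking the gradient gives

$$\partial_tU+\tfrac12\nabla(U\cdot U)-i\kappa\nabla\operatorname{div}U+\tfrac1m\nabla V=0. \tag{2}$$

We also have the continuity equation $\partial_t\rho+\operatorname{div}(\rho v)=0$.

### 4.1 The Loss

The residual of the approximation in (2) is

$$r=\partial_t\tilde U+\tfrac12\nabla(\tilde U\cdot\tilde U)-i\kappa\nabla\operatorname{div}\tilde U+\tfrac1m\nabla V. \tag{3}$$

In the notation of [1], $\operatorname{Re}r=\partial_t\tilde v-\mathcal D_v$ and $-\operatorname{Im}r=\partial_t\tilde u-\mathcal D_u$. The DSM loss is therefore $\mathcal L=\sum_{i=1}^4w_iL_i$, with weights $w_i>0$ and

$$L_1=\int_0^T\mathbb E|\operatorname{Im}r(X(t),t)|^2dt,\qquad L_2=\int_0^T\mathbb E|\operatorname{Re}r(X(t),t)|^2dt,$$

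$$L_3=\mathbb E|(\tilde u-u)(X(0),0)|^2,\qquad L_4=\mathbb E|(\tilde v-v)(X(0),0)|^2 .$$

To treat fields that are not gradients, define

$$\Omega_{jk}=\partial_j\tilde U_k-\partial_k\tilde U_j,\qquad L_5=\int_0^T\mathbb E|(\Omega\tilde v)(X(t),t)|^2dt .$$

The vector $\Omega\tilde v$ is a vector–Jacobian product minus a Jacobian–vector product. Adding $L_5$ thus preserves the $\mathcal O(d^2)$ cost of evaluating the loss.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Strong Convergence Bound).** *Under the Assumption,*

$$\mathbb E\sup_{t\le T}|X(t)-Y(t)|^2\le 4T^2e^{(12\Lambda+1)T}\,(L_1+L_2+L_3+L_4+L_5).$$

*In particular, if $\tilde u$ and $\tilde v$ are gradients in $x$, then $L_5=0$ and*

$$\sup_{t\le T}\mathbb E|X(t)-Y(t)|^2\le C_T\,\mathcal L,\qquad C_T=\frac{4T^2e^{(12\Lambda+1)T}}{\min_iw_i}.$$

The proof is in Appendix B, and its idea is as follows. Let $p$ be the density of $X$. Split the drift error as $\tilde b-b=y+z$, where $z=\kappa\nabla\log(p/\rho)$. Differentiating $\mathbb E|\tilde U-U|^2$ along $X$ produces one uncontrolled term, $\Lambda\,\mathbb E(|y|^2+|z|^2)$. Differentiating $2\Lambda\kappa\,\mathrm{KL}(p\,\|\,\rho)$ produces $2\Lambda\,\mathbb E(y\cdot z)$. Their sum is $\Lambda\,\mathbb E|\tilde b-b|^2$, which is controlled by the energy itself.

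The proof also bounds the velocity error under the true density, a question left open in [1, Appendix G.5]. That bound covers sampling with any diffusion parameter $\nu\ge0$ after training with (1). Let $X^\nu,Y^\nu$ have drifts $\tilde v+\nu\tilde u$ and $v+\nu u$, common noise $\sqrt{2\nu\kappa}\,W$, and a common initial point of law $\rho_0$.

**Corollary 4.2.** *Let $M'=4\,(1+2\Lambda^2T^2e^{2\Lambda T})\,e^{(10\Lambda+1)T}\sum_{i=1}^5L_i$. Then*

$$\sup_{t\le T}\int\big(|\tilde u-u|^2+|\tilde v-v|^2\big)\rho\,dx\le M',\qquad \mathbb E\sup_{t\le T}|X^\nu(t)-Y^\nu(t)|^2\le(1+\nu^2)T^2e^{2(1+\nu)\Lambda T}M'.$$

## 5 Counterexamples

This section is not needed for Theorem 4.1. It shows why the printed statement had to be changed.

Both examples use Gaussian states. Let $V=\frac m2\omega(t)^2|x|^2$, and let $\zeta$ solve $\ddot\zeta=-\omega^2\zeta$ with $\zeta(0)=1$ and $\dot\zeta(0)=i$. The Wronskian $\operatorname{Im}(\dot\zeta\bar\zeta)$ equals $1$, so $\zeta$ never vanishes. Substitution shows that $\psi=(2\pi\kappa)^{-d/4}\zeta^{-d/2}\exp\big(i\dot\zeta|x|^2/(4\kappa\zeta)\big)$ solves the Schrödinger equation, with

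$$U=(\dot\zeta/\zeta)\,x,\qquad \rho(\cdot,t)=\mathcal N\big(0,\kappa|\zeta(t)|^2I_d\big). \tag{4}$$

### 5.1 Velocities That Are Not Gradients

**Proposition 5.1.** *Take $d=2$, $T=2$ and $\omega=0$ in (4), and fix any weights. Among the fields that satisfy the Assumption with $\tilde u=u$ and $\|\nabla(\tilde v-v)\|_\infty\le1$, the ratio $\mathbb E|X(T)-Y(T)|^2/\mathcal L$ is unbounded.*

*Proof.* Here $u$ and $v$ are multiples of $x$, so $b=\beta(t)x$. The variance of each coordinate under $\rho$ is $\kappa(1+t^2)$.

Let $g:\mathbb R\to[0,1]$ be smooth, supported in $[n,n+3]$ and equal to $1$ on $[n+1,n+2]$, where $n\geq1$. Put $B(x)=g(|x|)x^\perp$ with $x^\perp=(-x_2,x_1)$, and let $\tilde v=v+\delta B$. Since $\operatorname{div}B=0$ and $B\cdot x=0$, we have $r=\frac12\delta^2\nabla|B|^2$. For fixed $n$ and $\delta\to0$,

$$\mathcal L=w_4\,\delta^2\int|B|^2\rho_0\,dx+\mathcal O(\delta^4).$$

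Let $G(s)=\exp\int_s^T\beta$. Subtracting the equations in (1) gives

$$X(T)-Y(T)=\delta\int_0^TG(s)B(X(s))\,ds,$$

and likewise $|X-Y|=\mathcal O(\delta)$ uniformly in time and in the sample path. Since $B$ is Lipschitz, $\delta^{-1}(X(T)-Y(T))$ converges uniformly to $\Xi=\int_0^TG(s)B(Y(s))\,ds$.

We have $\mathbb E[Y(T)\mid Y(s)]=G(s)Y(s)$. Pairing $\Xi$ with $Y(T)^\perp$ and using the Cauchy–Schwarz inequality gives

$$\mathbb E|\Xi|^2\ \mathbb E|Y(T)|^2\ge\Big(\int_0^TG(s)^2\int g(|x|)\,|x|^2\rho(x,s)\,dx\,ds\Big)^2\ge c\,e^{-(n+2)^2/(3\kappa)}.$$

The last step uses only $s\in[\sqrt2,2]$, where the variance lies in $[3\kappa,5\kappa]$. On the other hand,

$$\int|B|^2\rho_0\,dx\le C(n+3)^4e^{-n^2/(2\kappa)}.$$

The constants $c,C>0$ do not depend on $n$. Letting $\delta\to0$ and then $n\to\infty$ proves the claim. ∎

So no constant depending only on $\psi$, $T$, the weights and a Lipschitz bound makes the four-term estimate true for all fields. The proof in [1] identifies the loss with expressions built from generators, and that identification uses the gradient structure (see Remark B.5).

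### 5.2 Dependence on the True Velocities

The constant printed in [1, Theorem F.13] depends only on $T$, the weights, $\|\nabla\tilde u\|_\infty$ and $\|\nabla\tilde v\|_\infty$. No such constant exists.

**Proposition 5.2.** *Take $d=1$, $T=1$, $\tilde u=-x$ and $\tilde v=0$, and fix any weights. There are smooth potentials $V\ge0$, with a common initial state and each satisfying the Assumption, for which $\mathbb E|X(1)-Y(1)|^2/\mathcal L$ is unbounded.*

*Proof.* For $n\in\frac\pi2+2\pi\mathbb N$, use (4) with

$$\omega(t)^2=n^2\Big(1-\tfrac12\sin2nt-\tfrac1{16}\sin^4nt\Big)>0 .$$

Differentiating twice verifies that

$$\operatorname{Im}\zeta(t)=\frac{\sin nt}{n}\exp\Big(\frac{2nt-\sin2nt}{16}\Big).$$

Hence $\mathbb E\,Y(1)^2\ge\kappa e^{n/4}/n^2$. The process $X$ is stationary with law $\mathcal N(0,\kappa)$, so for large $n$,

$$\mathbb E|X(1)-Y(1)|^2\ge\kappa\,(e^{n/8}/n-1)^2 .$$

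However, $\tilde U=ix=U(\cdot,0)$ and $r=(\omega^2-1)x$. Thus $L_1=L_3=L_4=0$ and $L_2=\mathcal O(n^4)$. ∎

This example corresponds to the step in the proof of Theorem F.13 where the force acting on $Y$ is evaluated at $X$.

## 6 Discussion and Limitations

Like the original statement, Theorem 4.1 concerns the exact diffusion and the population loss. It requires globally Lipschitz velocities, so it excludes wave functions with nodes. We have not optimized the exponent.

The networks in the experiments of [1] are not constrained to be gradients. For $d\ge2$, the guarantee applies once they are parametrized as gradients or once $L_5$ is added to the loss.

## 7 Conclusion

The corrected Strong Convergence Bound follows from a single differential inequality for energy plus entropy. The same inequality controls the learned velocities, and hence the sampling error for every value of the diffusion parameter.

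## Appendix A: Notation

- Repeated indices are summed.
- The product $\xi\cdot\xi'=\xi_j\xi'_j$ is bilinear, also for complex vectors, and $|\xi|^2=\bar\xi\cdot\xi$.
- $\|\nabla F\|_\infty$ is the supremum over $(x,t)$ of the operator norm of the spatial Jacobian.
- $C^{2,1}$ means twice continuously differentiable in $x$ and once in $t$.
- $C$ denotes a finite constant that may depend on all the data, but not on $x$, $t$ or the cutoff radius $R$. It does not enter the final bounds.

## Appendix B: On Strong Convergence

Write

$$a=\tilde U-U,\qquad f=\tilde b-b=\operatorname{Re}a-\operatorname{Im}a,\qquad \hat r=r-\Omega\tilde v .$$

Then $|f|^2\le2|a|^2$, and the Jacobians of $a$, $\tilde U$, $b$ and $\tilde b$ have norm at most $\Lambda$. The Fokker–Planck operator of $X$ is

$$\mathcal Aq=\partial_tq+\operatorname{div}(\tilde b\,q)-\kappa\Delta q .$$

### B.1 The Density of the Learned Process

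The first lemma collects the routine facts that justify the calculations.

**Lemma B.1.** *$X(t)$ has a density $p(\cdot,t)$ that is positive, bounded and continuous on $\mathbb R^d\times[0,T]$. For $0<t<T$ it is $C^{2,1}$ and satisfies $\mathcal Ap=0$. Moreover, $\log(p/\rho)\le C(1+|x|^2)$.*

*Proof.* The gradient of $\log\rho$ is $\Lambda/\kappa$-Lipschitz in $x$. It follows that $-\log\rho\le C(1+|x|^2)$. It also follows that $\rho_0(x+h)\ge e^{-\Lambda/(2\kappa)}\rho_0(x)$ whenever $|h|\le1$ and $h\cdot u(x,0)\ge0$. Integrating over these $h$ shows that $\rho_0$ is bounded.

For a fixed Brownian path, the first equation in (1) is an ODE for $X-\sqrt{2\kappa}\,W$. Its flow $\Theta_t:X(0)\mapsto X(t)$ is a $C^1$ diffeomorphism, and Liouville's formula gives $|\log\det\nabla\Theta_t|\le d\Lambda t$. Therefore

$$p(x,t)=\mathbb E\big[\rho_0(\Theta_t^{-1}(x))\det\nabla\Theta_t^{-1}(x)\big]$$

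is positive, bounded and continuous. The bound on $\log(p/\rho)$ follows.

Itô's formula gives $\mathcal Ap=0$ in the sense of distributions. By interior parabolic regularity [12, Chapters III–IV], a continuous distributional solution is $C^{2,1}$ in the interior if $\tilde b$ and $\operatorname{div}\tilde b$ are locally Hölder continuous in $(x,t)$. This holds because $\tilde b\in C^{2,1}$. ∎

### B.2 Entropy and Energy

For $0<t<T$, define

$$z=\kappa\nabla\log(p/\rho),\qquad y=f-z .$$

Then $\kappa\nabla p=p(u+z)$ and $\tilde b-\kappa\nabla\log p=v+y$. Hence $\mathcal Ap=0$ reads $\partial_tp+\operatorname{div}(p(v+y))=0$, and the product rule gives, for $\phi\in C^{2,1}$,

$$\mathcal A(p\phi)=p\,\big(\partial_t+(v+y)\cdot\nabla\big)\phi-\kappa\operatorname{div}(p\nabla\phi). \tag{5}$$

**Lemma B.2 (Entropy).** *The function $\eta=p\log(p/\rho)-p+\rho\ge0$ satisfies*

$$\kappa\,\mathcal A\eta=p\;y\cdot z+\kappa\operatorname{div}\big((\rho-p)f\big).$$

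*Proof.* The continuity equations for $p$ and $\rho$ give

$$p\,(\partial_t+v\cdot\nabla)\log(p/\rho)=-\operatorname{div}(py).$$

By (5), and since $y+z=f$,

$$\mathcal A\big(p\log(p/\rho)\big)=\kappa^{-1}p\;y\cdot z-\operatorname{div}(pf).$$

Finally, $\mathcal Ap=0$, and $\mathcal A\rho=\operatorname{div}(\rho f)$ because $\kappa\nabla\rho=\rho u$. ∎

**Lemma B.3 (Energy).** *Let $\Phi_k=2\operatorname{Re}(i\,\bar a_j\partial_ja_k)$. Then*

$$\mathcal A(p|a|^2)\le p\Big(\Lambda\big(|y|^2+|z|^2\big)+(8\Lambda+1)|a|^2+|\hat r|^2\Big)+\kappa\operatorname{div}\big(p\Phi-p\nabla|a|^2\big).$$

*Proof.* Subtracting (2) from (3) gives

$$r_j=\partial_ta_j+U_k\partial_ja_k+a_k\partial_j\tilde U_k-i\kappa\,\partial_j\partial_ka_k .$$

Since $U$ is a gradient, $\partial_ja_k=\partial_ka_j+\Omega_{jk}$. Using $U=v-iu$, we obtain

$$(\partial_t+v\cdot\nabla)a_j=i(u_k+\kappa\partial_k)\partial_ja_k+F_j,\qquad F_j=r_j-(\Omega v)_j-a_k\partial_j\tilde U_k. \tag{6}$$

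We have $\Omega v=\Omega\tilde v-\Omega\operatorname{Re}a$, and $\Omega$ has norm at most $2\Lambda$. Thus $|F|\le|\hat r|+3\Lambda|a|$.

Multiply (6) by $2\bar a_j$ and take real parts. The sum $\partial_k\bar a_j\,\partial_ja_k$ is real, because conjugation only exchanges $j$ and $k$. Consequently,

$$(\partial_t+v\cdot\nabla)|a|^2=u\cdot\Phi+\kappa\operatorname{div}\Phi+2\operatorname{Re}(\bar a\cdot F).$$

Also $p\,(u\cdot\Phi+\kappa\operatorname{div}\Phi)=\kappa\operatorname{div}(p\Phi)-p\,z\cdot\Phi$. So (5) yields

$$\mathcal A(p|a|^2)=p\Big(y\cdot\nabla|a|^2-z\cdot\Phi+2\operatorname{Re}(\bar a\cdot F)\Big)+\kappa\operatorname{div}\big(p\Phi-p\nabla|a|^2\big).$$

Both $\nabla|a|^2$ and $\Phi$ have norm at most $2\Lambda|a|$. The expression multiplying $p$ is therefore at most

$$2\Lambda|a|\,(|y|+|z|)+6\Lambda|a|^2+2|a||\hat r| .$$

Apply $2\alpha\alpha'\le\alpha^2+\alpha'^2$ to the three mixed products. ∎

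### B.3 Proof of the Bound

**Proposition B.4.** *For every $t\le T$,*

$$\mathbb E|a(X(t),t)|^2+2\Lambda\kappa\,\mathrm{KL}\big(p(\cdot,t)\,\|\,\rho(\cdot,t)\big)\le M:=2e^{(10\Lambda+1)T}\sum_{i=1}^5L_i .$$

*Proof.* We may assume that $M<\infty$. Put $q=p|a|^2+2\Lambda\kappa\eta\ge0$. The left side of the claim is $\int q(x,t)\,dx$, and at $t=0$ it equals $L_3+L_4$.

Add $2\Lambda$ times Lemma B.2 to Lemma B.3. The terms containing $y$ and $z$ combine to

$$\Lambda\big(|y|^2+|z|^2+2y\cdot z\big)=\Lambda|f|^2\le2\Lambda|a|^2 .$$

Hence

$$\mathcal Aq\le(10\Lambda+1)\,q+p|\hat r|^2+\operatorname{div}J, \tag{7}$$

where $J=\kappa p\,(\Phi-\nabla|a|^2)+2\Lambda\kappa(\rho-p)f$.

It remains to integrate (7) in space. By Lemma B.1 and the linear growth of $a$,

$$q\le C(1+|x|^2)(p+\rho),\qquad |J|\le C(1+|x|)(p+\rho). \tag{8}$$

Choose $K$ such that $|\tilde b(x,t)|\le K|x|$ for $|x|\ge1$. Let $\sigma$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge e^{KT}$, set

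$$\chi_R(x,t)=\sigma\big(e^{Kt}|x|/R\big).$$

The derivatives of $\chi_R$ vanish for $|x|<Re^{-KT}$, and they satisfy

$$\partial_t\chi_R+\tilde b\cdot\nabla\chi_R\le0,\qquad|\nabla\chi_R|\le C|x|^{-1},\qquad|\Delta\chi_R|\le C|x|^{-2}. \tag{9}$$

Let $N_R(t)=\int\chi_Rq\,dx$, which is continuous on $[0,T]$. For $0<t<T$, integration by parts and (7)–(9) give

$$
\begin{aligned}
N_R'&=\int\chi_R\,\mathcal Aq\,dx+\int q\,\big(\partial_t\chi_R+\tilde b\cdot\nabla\chi_R+\kappa\Delta\chi_R\big)\,dx\\
&\le(10\Lambda+1)N_R+\mathbb E|\hat r(X(t),t)|^2+C\int_{|x|\ge Re^{-KT}}(p+\rho)\,dx .
\end{aligned}
$$

As $R\to\infty$, the time integral of the last term tends to $0$ by dominated convergence, and $\chi_R$ increases to $1$. Grönwall's inequality and monotone convergence give

$$\int q(x,t)\,dx\le e^{(10\Lambda+1)T}\Big(L_3+L_4+\int_0^T\mathbb E|\hat r(X(s),s)|^2ds\Big).$$

The last integral is at most $2(L_1+L_2+L_5)$. ∎

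**Proof of Theorem 4.1.** The noise cancels when the equations in (1) are subtracted, so

$$|X(t)-Y(t)|\le\int_0^t|f(X(s),s)|\,ds+\Lambda\int_0^t|X(s)-Y(s)|\,ds .$$

By the Grönwall and Cauchy–Schwarz inequalities and Proposition B.4,

$$\mathbb E\sup_{t\le T}|X(t)-Y(t)|^2\le Te^{2\Lambda T}\int_0^T\mathbb E|f(X(s),s)|^2ds\le2T^2e^{2\Lambda T}M .$$

This is the first claim. If $\tilde u$ and $\tilde v$ are gradients, then $\Omega=0$, and the second claim follows from $\sum_{i=1}^4L_i\le\mathcal L/\min_iw_i$. ∎

**Proof of Corollary 4.2.** Since $a$ is $\Lambda$-Lipschitz,

$$\int|a|^2\rho\,dx=\mathbb E|a(Y(t),t)|^2\le2M+2\Lambda^2\,\mathbb E|X(t)-Y(t)|^2\le M' .$$

The process $Y^\nu$ also has marginals $\rho$. Indeed, $\rho$ solves its Fokker–Planck equation, whose probability solution is unique because the drift is Lipschitz. The drift of $X^\nu$ is $(1+\nu)\Lambda$-Lipschitz, and it differs from the drift of $Y^\nu$ by at most $\sqrt{1+\nu^2}\,|a|$. Repeat the preceding proof with this difference evaluated along $Y^\nu$. ∎

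**Remark B.5 (Laplacian form of the loss).** The generator expressions in [1, Appendix F] correspond to the residual

$$r'=\partial_t\tilde U+(\tilde U\cdot\nabla)\tilde U-i\kappa\Delta\tilde U+\tfrac1m\nabla V,$$

which equals $r$ for gradient fields. If $L_1$ and $L_2$ are defined with $r'$, then Theorem 4.1 holds for all fields without $L_5$. In that case (6) becomes

$$(\partial_t+v\cdot\nabla)a_j=i(u_k+\kappa\partial_k)\partial_ka_j+r'_j-a_k\partial_k\tilde U_j .$$

The sum $\partial_k\bar a_j\,\partial_ka_j$ is real, so the same proof applies with $\Phi_k=2\operatorname{Re}(i\,\bar a_j\partial_ka_j)$ and $\hat r=r'$.
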